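# The Best Mini-batch Losses for Non-decomposable Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks are often trained for a non-decomposable measure by minimizing a loss computed on mini-batches. We determine how good such a loss can be. The loss may be any function of the predictions and labels in a batch, but it keeps no state and has no trainable parameters. It has *resolution* $\epsilon$ if its total over $T$ batches correctly orders any two models whose measures differ by more than $\epsilon$, with probability at least $1-1/T$. For $T=\infty$ the expected loss is used.

Let $b$ be the batch size, $p$ the proportion of positives and $L=\min\{b,\log T\}$. Assume that $T$ exceeds a fixed polynomial in $b$ and, for the F-measure, in $1/p$. With class-balanced batches, every Lipschitz concave measure of a fixed number of rates admits resolution $O(1/(\sqrt{bL}\log 2L))$, and this is optimal for the minimum of the true positive and true negative rates. For the F-measure with $bp\le cL$, where $c$ is a small constant, the optimal resolution is of order $(bL)^{-1}e^{-\Theta(\sqrt{pbL})}$. Without class balancing, and with $bp\le cL^{-3}$, it is of order $\min\{b,\log T/\log(1/bp)\}^{-2}$.

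## 1 Introduction

Backpropagation needs a loss that can be evaluated on a small batch. Measures such as the F-measure, or the minimum of the true positive rate (TPR) and true negative rate (TNR), are nonlinear functions of averages over the whole population. The usual remedy is to design a batch loss that imitates the measure, such as the Dice, Lovász or structural hinge loss.

Sanyal, Kumar, Kar, Chawla and Sebastiani [1] took another route. Their algorithms carry dual variables or level estimates from batch to batch, so the objective changes during training. They point out that this fits poorly with frameworks built for a static objective. They also report that their static baseline, a structural loss, fails on the F-measure, and they attribute the failure to the small amount of information in a mini-batch.

This leaves a basic question open. Was the baseline a poor loss, or does every loss fail at that batch size? Bounds on the bias of estimators do not answer it, because a loss need not estimate the measure. It only has to put models in the right order, and it may do so on any scale and with arbitrarily heavy tails.

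**Our Contributions.** We find the optimal resolution over all batch losses. Throughout, $L=\min\{b,\log T\}$, and $T$ is at least a fixed polynomial in $b$ and, for the F-measure, in $1/p$.

1. For every Lipschitz concave measure of a fixed number of rates, we construct a loss on balanced batches with resolution $O(1/(\sqrt{bL}\log 2L))$. We prove a matching lower bound for Min. At $T=\infty$ the rate is $1/(b\log b)$, which is smaller than the worst-case bias of every estimator of Min.
2. For the F-measure with balanced batches and $bp\le cL$, we show that the optimal resolution is of order $(bL)^{-1}e^{-\Theta(\sqrt{pbL})}$. The required batch size therefore stays bounded as positives become rare.
3. For batches sampled without balancing and $bp\le cL^{-3}$, we show that it is of order $\min\{b,\log T/\log(1/bp)\}^{-2}$. With $b\approx p^{-0.9}$ and polynomially many batches, the resolution of every loss stays bounded away from zero as $p\to0$. Balancing reduces it to $O(p^{0.9})$.

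These results concern the objective, so the lower bounds persist even if it is minimized exactly. The upper bounds establish what is attainable. We make no claim about the cost of evaluating or minimizing the losses, and we report no experiments.

## 2 Related Work

Losses tailored to non-decomposable measures include structural losses [2, 3], the Dice loss [4] and the Lovász loss [5]. Methods that keep dual variables or moving averages include [1, 6, 7, 8]. Bao and Sugiyama [9] estimate the gradient direction of linear-fractional measures without bias, but their update is not the gradient of a batch loss.

Two lines of work are closest to ours.

1. Kar, Narasimhan and Jain [10] and Levy, Carmon, Duchi and Sidford [11] study the *plug-in* loss, which evaluates the objective on the batch. For nonsmooth objectives such as the conditional value at risk, its bias has order $b^{-1/2}$, and [11] shows that this is tight. These results concern one particular loss.
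2. Polynomial approximation gives optimal estimators of nonsmooth functionals [12, 13, 14]. The scales $(b\log T)^{-1/2}$ and $(b\log T)^{-1}$ are familiar from that literature. Our use of Poisson sampling and of a Chebyshev factor follows it, especially Wu and Yang [14]. Its lower bounds concern estimation, whereas ours must also cover every monotone rescaling of the measure.

We borrow several further tools. The observation that a batch statistic has polynomial expectation goes back to Halmos [15] and is used for multi-observation losses in [16]. Logarithmic effects for the weight $e^{-|x|}$ on the line are due to Freud, Giroux and Rahman [17] and to Nevai and Totik [18]. They are the one-dimensional source of our factor $\log 2L$. The kernel in Appendix A follows Ingham [19].

## 3 Problem Setting

Examples are drawn from a distribution with a proportion $p$ of positives. A model gives each example a *reward* in $[0,1]$, such as the sigmoid of its margin or the indicator of a correct prediction. Its *rates* $u=(P,N)$ are its mean rewards on positives and on negatives. For indicator rewards these are the TPR and TNR.

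A *balanced batch* consists of $b$ independent pairs, each with one positive and one negative. It yields i.i.d. reward vectors $r_i=(r_i^+,r_i^-)$ with mean $u$. For concave measures we also allow i.i.d. vectors in $[0,1]^k$, for example one reward for each of $k$ classes. A *natural batch* consists of $b$ i.i.d. examples.

A *batch loss* is a measurable real function of the rewards and labels in a batch and of a random seed. It may be designed with knowledge of the measure and of $b$, $p$ and $T$. Models are compared on the same batches and seeds.

**Definition (Resolution).** A batch loss has resolution $\epsilon$ for a measure $\Psi$ at horizon $T$ if the following holds for every data distribution with proportion $p$ of positives. Whenever two models have rates with $\Psi(u')>\Psi(u)+\epsilon$, the better model has strictly smaller total loss on $T$ independent batches, with probability at least $1-1/T$. For $T=\infty$, the loss must be integrable and the better model must have strictly smaller expected loss.

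We write $R(\Psi;b,T)$ for the infimum of these $\epsilon$ over all losses on balanced batches, and $R^{\rm nat}$ for natural batches. A loss on balanced batches can simulate a natural batch using its seed, so $R\le R^{\rm nat}$.

At $T=\infty$, resolution $\epsilon$ says exactly that every minimizer of the expected loss, over every class of models, is $\epsilon$-optimal in that class. At finite $T$, it makes the empirical minimizer among $M$ models $\epsilon$-optimal with probability at least $1-M/T$. Our lower bounds use only two linear classifiers with scores $\pm1$, so they also apply to losses defined on scores.

The letters $c,C$ denote positive constants that depend at most on $k$ and may change between occurrences.

### 3.1 Performance Measures

**Concave Performance Measures.** Here $\Psi$ is concave and 1-Lipschitz on $[0,1]^k$. Examples are $\mathrm{Min}=\min\{P,N\}$ and the Q-mean $1-\sqrt{((1-P)^2+(1-N)^2)/2}$.

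**Pseudo-linear Performance Measures.** We treat the F-measure. Put
$$U=p+(1-p)(1-N),\qquad J=\frac{pP}{U},\qquad F=\frac{2J}{1+J}.$$
Here $J$ is the Jaccard coefficient. Differences in $F$ and in $J$ agree within a factor of 2.

**Nested Concave Performance Measures.** The main example in [1] is the negative of
$$\mathrm{KLD}=p\log\frac p{\hat p}+(1-p)\log\frac{1-p}{1-\hat p},\qquad \hat p=pP+(1-p)(1-N).$$

## 4 Optimal Mini-batch Losses

### 4.1 An Exponential Loss for Concave Performance Measures

For Min, consider the loss $\prod_i(1-r_i^+)+\prod_i(1-r_i^-)$. Its mean is $(1-P)^b+(1-N)^b$, whose $b$-th root is within $1/b$ of $1-\min\{P,N\}$. At $T=\infty$ it therefore has resolution $1/b$, although its mean does not approximate the measure.

The optimal loss develops this idea. Its mean is close to $e^{-\kappa\Psi(u)}$ in relative error, where $\kappa$ has order $\sqrt{bL}$. It is a superposition of products of the form $\prod_i(1+8\kappa\,\theta\cdot r_i/b)$, with complex vectors $\theta$.

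Near a crease of $\Psi$, convexity forces $e^{-\kappa\Psi}$ to grow exponentially on both sides, once a linear term in the exponent is removed. The approximant may then grow as well, and this freedom lets it follow the crease more closely by a factor of order $\log L$.

**Theorem 1.** *Let $b\ge1$ and $(2b)^C\le T\le\infty$. Every concave 1-Lipschitz $\Psi$ on $[0,1]^k$ satisfies*
$$R(\Psi;b,T)\le\frac{C}{\sqrt{bL}\,\log 2L}.$$
*For $k=2$,*
$$R(\mathrm{Min};b,T)\ge\frac{c}{\sqrt{bL}\,\log 2L}.$$

The proof is in Appendices A and D. For comparison, Bernstein's theorem says that polynomials of degree $n$ approximate $|t|$ on $[-1,1]$ with error at least $c/n$. Every batch estimator of Min thus has worst-case bias at least $c/b$.

### 4.2 A Reciprocal Loss for Pseudo-linear Performance Measures

Estimating $J=pP/U$ requires dividing by $U$, which can be as small as $p$. We instead use a loss whose mean is approximately proportional to
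$$\frac{U}{P+U}=\frac{p}{J+p}.$$
The numerator can be estimated from one example. The error made in inverting $P+U$ translates into an error in $J$ with no factor $1/p$.

**Theorem 2.** *Let $(2b/p)^C\le T\le\infty$ and $bp\le cL$. Then*
$$\frac{c}{bL}\,e^{-C\sqrt{pbL}}\le R(F;b,T)\le\frac{C}{bL}\,e^{-c\sqrt{pbL}}.$$

At $T=\infty$, batches of order $\epsilon^{-1/2}$ are thus necessary and sufficient for resolution $\epsilon$ as $p\to0$. Natural batches behave differently at finite horizons, since they seldom contain several positives.

**Theorem 3.** *Let $(2b/p)^C\le T\le\infty$ and $bp\le cL^{-3}$. Put $j=\min\{b,\log T/\log(1/bp)\}$. Then*
$$c/j^2\le R^{\rm nat}(F;b,T)\le C/j^2 .$$

Both theorems are proved in Appendices B and E. For example, take $b\approx p^{-0.9}$ and $T\approx p^{-A}$, with $A$ a large constant and $p\to0$. The best resolution has order $A^{-2}$ with natural batches and is $O(p^{0.9})$ with balanced ones. In this worst-case sense, the difficulty reported in [1] affects every loss on natural batches, and balancing removes it.

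### 4.3 Nested Concave Measures and Exact Losses

Theorems 1 and 2 rule out resolution zero for Min, and for the F-measure with $p\le c$, at every batch size. The other two measures listed in [1] can have exact losses.

**Proposition 4.** *Let $T=\infty$ and use balanced batches. The Q-mean has a loss of resolution zero with $b=2$. The measure $-\mathrm{KLD}$ has a loss of resolution zero if $bp$ is an integer, and has no loss of finite resolution if $p$ is irrational.*

The proof is in Appendix F. The last statement relies on KLD being unbounded. After additive smoothing of $\hat p$, the measure is concave and Lipschitz, and Theorem 1 applies after rescaling.

Finally, a little state evades our lower bounds. For 1-Lipschitz $\Psi$, give the loss a trainable vector $a\in[0,1]^k$ and use
$$-\Psi(a)+(r_1-a)\cdot(r_2-a)/(4\epsilon).$$
Its mean is $-\Psi(a)+|u-a|^2/(4\epsilon)$, whose minimum over $a$ is within $\epsilon$ of $-\Psi(u)$. So $b=2$ suffices at $T=\infty$. The lower bounds measure the price of doing without such variables.

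## Appendix A. The Upper Bound in Theorem 1

**Lemma 5.** *Let $\lambda=b/8$, and let $M$ be an independent Poisson variable of mean $\lambda$. For a complex affine function $a$, put*
$$Z_a=\mathbf 1\{M\le b\}\prod_{i\le M}\big(1+a(r_i)/\lambda\big).$$
*If $|1+a/\lambda|\le2$ on the cube, then $|\mathbb EZ_a-e^{a(u)}|\le e^{-b/4}$. If $|a|\le\alpha\le\lambda$ on the cube, then $\|Z_a\|_4\le\exp(\operatorname{Re}a(u)+22\alpha^2/b)$.*

*Proof.* With an infinite sample and no indicator, the mean is $e^{a(u)}$. The omitted part is at most
$$\mathbb E\,2^M\mathbf 1\{M>b\}\le2^{-b}\,\mathbb E4^M\le e^{-b/4}.$$
For $|w|\le1$ we have $|1+w|^4\le1+4\operatorname{Re}w+11|w|^2$. Hence $\mathbb E|Z_a|^4\le\exp(4\operatorname{Re}a(u)+11\alpha^2/\lambda)$. ∎

**Lemma 6.** *Let $f$ be convex and 1-Lipschitz on $\mathbb R^k$, let $K\ge1$, and let $0<\eta\le c$. There is a complex measure $\nu$ on $\{\theta\in\mathbb C^k:|\theta|\le C\}$ such that, for real $|z|\le K$,*
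$$\Big|\int e^{\theta\cdot z}d\nu-e^{f(z)}\Big|\le C\eta\,e^{f(z)},\qquad \int e^{\operatorname{Re}\theta\cdot z}\,d|\nu|\le K^k\exp(e^{C/\eta})\,e^{f(z)}.$$

*Proof.* We may assume that $f$ is strictly convex, by taking a convex combination with $\sqrt{1+|z|^2}$ that changes it by at most $\eta$ on $|z|\le K$.

Let $\chi$ be the probability density on $\mathbb R^k$ proportional to
$$\prod_{i\le k}\prod_{m\ge1}\Big(\frac{\sin(x_i/m^2)}{x_i/m^2}\Big)^2.$$
Its Fourier transform has compact support because $\sum m^{-2}<\infty$. Each factor with $m^2\le|x_i|/e$ is at most $e^{-2}$, so $\chi(x)\le Ce^{-\sqrt{|x|}}$.

*Step 1: high frequencies from bounded exponents.* For real $t$ and $|w|<1$, expand the Meixner–Pollaczek generating function
$$e^{t\arctan w}=\sum_m q_m(t)w^m.$$
Since $|\operatorname{Re}\arctan w|\le\pi/4$, Cauchy's estimate gives $|q_m(t)|\le e^{|t|}$.

For $0\le\omega\le\Omega$, take $w=i\tanh\omega$. Then $\arctan w=i\omega$ and $1-|w|\ge e^{-2\Omega}$. Therefore
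$$\Big|e^{i\omega t}-\sum_{m<D}q_m(t)w^m\Big|\le e^{2\Omega}\exp(-De^{-2\Omega})\,e^{|t|}.\tag{1}$$
Cauchy's formula for $q_m$ on the circle of radius $1/2$ expresses this finite sum as an integral of $e^{\vartheta t}$ over $|\vartheta|\le1$, with total variation at most $2^D$.

*Step 2: a local approximant.* Put $r=\eta^{-1/2}$ and fix $a\in\mathbb R^k$. Let $f_a\le f$ be the supremum of the supporting planes of $f$ at points within distance $r$ of $a$. Then $f_a=f$ on that ball. Each of these planes is at least $f(a)-2r$ at $a$.

Let $S$ be the closed convex hull of their slopes. It lies in the unit ball $\mathbb B$, and it has nonempty interior by strict convexity. John's ellipsoid theorem gives $s_0$ and a positive definite $A$, with $\|A\|\le1$, such that
$$s_0+A\mathbb B\subseteq S\subseteq s_0+kA\mathbb B.$$
In the variable $y=A(z-a)$, define
$$G(y)=f_a(z)-f(a)-s_0\cdot(z-a).$$
The two inclusions show that $G(y)\ge|y|-2r$ and that $G$ is $k$-Lipschitz. Also $G(0)=0$.

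Let $H(y)=\exp\min\{G(y),(k+1)r-|y|\}$. Then $H\le e^G$, with equality for $|y|\le r$. Moreover $\log H$ is $k$-Lipschitz and $\|H\|_1+\|H\|_\infty\le e^{Cr}$.

Put $H_\eta(y)=\int H(y-\eta x)\chi(x)\,dx$. Split this integral at $|x|=(2k\eta)^{-2}$, below which $k\eta|x|\le\sqrt{|x|}/2$. This gives
$$|H_\eta-H|\le C\eta H+Ce^{Cr-1/(4k\eta)}\le C\eta\,e^G,$$
where we used $G\ge-2r$ and the smallness of $\eta$.

The function $H_\eta$ is a Fourier integral over $|\omega|\le\Omega=C/\eta$, with total variation at most $e^{Cr}$. Replace each $e^{i\omega\cdot y}$ using (1), with frequency $|\omega|$, $t=\omega\cdot y/|\omega|$ and $D=\lceil e^{3\Omega}\rceil$. The total error is at most $\eta e^{|y|-2r}\le\eta e^{G(y)}$.

Multiply the result by $e^{f(a)+s_0\cdot(z-a)}$. We obtain $Q_a(z)=\int e^{\theta\cdot z}d\nu_a$, with $|\theta|\le2$, such that:

- $|Q_a-e^f|\le C\eta e^f$ for $|z-a|\le r$;
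- $|Q_a|\le2e^f$ everywhere;
- $\int e^{\operatorname{Re}\theta\cdot z}d|\nu_a|\le2^De^{Cr}e^{f(z)}$ everywhere.

The last bound again uses $|y|\le G(y)+2r$.

*Step 3: gluing.* For a small constant $h$, Poisson summation gives $\sum_{a\in h\mathbb Z^k}h^k\chi(z-a)=1$. Define
$$Q(z)=\sum_{a\in h\mathbb Z^k,\ |a|\le K+r}h^k\chi(z-a)Q_a(z).$$
The lattice points with $|z-a|>r$ have total weight at most $Cr^{-2}=C\eta$. Hence $|Q-e^f|\le C\eta e^f$ on $|z|\le K$.

Writing $\chi$ as a Fourier integral adds bounded imaginary parts to the exponents and multiplies the variation by at most $C$. There are at most $C(K+r)^k$ terms, which gives the second assertion. ∎

*Proof of the upper bound.* If $b$ is bounded by a constant, the claim is trivial because $\Psi$ has range at most $\sqrt k$. So assume that $b$ and $L$ are large.

Extend $\Psi$ to $\mathbb R^k$ by $x\mapsto\max_u\{\Psi(u)-|x-u|\}$, which is concave and 1-Lipschitz. Let $\kappa=c_0\sqrt{bL}$, with $c_0$ small. Apply Lemma 6 with
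$$f(z)=-\kappa\Psi(z/\kappa),\qquad K=\sqrt k\,\kappa,\qquad \eta=C_0/\log L,$$
where $C_0$ is large enough that $e^{C/\eta}\le\sqrt L$. The loss is
$$\ell=\operatorname{Re}\int Z_{a_\theta}\,d\nu(\theta),\qquad a_\theta(x)=\kappa\,\theta\cdot x.$$

Put $B=K^ke^{\sqrt L}$. Lemma 6 at $z=0$ gives $\|\nu\|\le Be^{K}e^{-\kappa\Psi(u)}$ for every $u$ in the cube. Since $Be^{K-b/4}\le\eta$, Lemmas 5 and 6 give
$$|\mathbb E\ell-e^{-\kappa\Psi(u)}|\le C\eta\,e^{-\kappa\Psi(u)}.$$
For finite $T\ge(2b)^C$, Minkowski's inequality also gives
$$\|\ell\|_4\le Be^{Cc_0^2L}e^{-\kappa\Psi(u)}\le T^{1/10}e^{-\kappa\Psi(u)}.$$
By the fourth-moment inequality, the average over $T$ batches differs from its mean by more than $\eta e^{-\kappa\Psi(u)}$ with probability at most $CT^{-1.6}\eta^{-4}\le1/(2T)$.

Thus both models have average loss $(1\pm C\eta)e^{-\kappa\Psi}$ with probability at least $1-1/T$. The resolution is at most $C\eta/\kappa$, as claimed. ∎

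## Appendix B. The Upper Bounds in Theorems 2 and 3

Let $\mathsf T_n$ be the Chebyshev polynomial. For $n\ge2$, define the Fejér polynomial $\Phi$, of degree $n-1$, by
$$\Phi(\sin^2\varphi)=\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^2.$$
The absolute coefficients of either polynomial sum to at most $C^n$. We have $\Phi(0)=1$, and
$$0\le\frac{x\,\Phi(x)}{1-\Phi(x)}\le\frac C{n^2}\qquad(0<x\le1).\tag{2}$$
Indeed, if $n\varphi\le\pi/2$, then
$$1-\Phi=2n^{-2}\sum_{i,m<n}\sin^2((i-m)\varphi)\ge cn^2x.$$
Otherwise $\Phi\le1/(n^2x)\le1/2$.

*Balanced batches.* Bounded $b$ is again trivial. For a small constant $c_0$, put
$$n=\lfloor c_0L\rfloor,\quad W=24n,\quad\lambda=\frac{b-1}8,\quad t_0=\min\Big\{\frac{\lambda p}2,W\Big\},\quad\delta=e^{-n\sqrt{t_0/W}}.$$
Since $bp\le L$, we have $e^{-n}\le\delta\le e^{-c\sqrt{pbL}}$. Define
$$Q(t)=\Phi(t/W)\Big(\frac{\mathsf T_n(1+2(t_0-t)/W)}{\mathsf T_n(1+2t_0/W)}\Big)^2,\qquad K(t)=e^{-t}Q(t).$$
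The Chebyshev denominator is at least $\max\{1,1/(2\delta)\}$. Hence $0\le K(t)\le\min\{1,4\delta\}\Phi(t/W)$ on $[t_0,W]$. For $t\ge W$,
$$|K(t)|\le4\delta e^{-t}(4t/W)^{3n}\le4\delta e^{-t/2}.$$
Together with (2), these bounds give $|tK/(1-K)|\le C\delta/n$ for all $t\ge t_0$.

Take $t=\lambda(P+U)/2\ge t_0$, and let $\Lambda=U(1-K(t))/t$. Since $U\ge p$,
$$\frac{2p}{\lambda\Lambda}=J+p+\frac{2p}{\lambda U}\cdot\frac{tK(t)}{1-K(t)}=J+p+O\Big(\frac{\delta}{bn}\Big).\tag{3}$$
We also have $\Lambda\ge cU/b$, because $t/(1-K)\le\lambda+C$.

It remains to estimate $\Lambda$. The coefficient of $t^m$ in $Q$ has modulus at most $C^nW^{-m}$, and $m\le3n$. By Cauchy's formula, $t^me^{-t}$ is an integral of $e^{-\theta t}$ over $|\theta-1|=1$, with variation $m!\le W^m$. Thus $K(t)=\int e^{-\theta t}d\nu$ with $\|\nu\|\le C^n$. As $K(0)=1$,
$$\frac{1-K(t)}t=\int\!\!\int_0^1\theta\,e^{-s\theta t}\,ds\,d\nu(\theta).$$

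For a pair of rewards, let $\hat U=p+(1-p)(1-r^-)$. Replace $e^{-s\theta t}$ by the statistic of Lemma 5 on the first $b-1$ pairs, with $a=-s\theta\lambda(r^++\hat U)/2$. Every factor in that statistic has modulus at most 1. Take the real part of the integral and multiply it by $\hat U$ from the last pair.

This loss is bounded by $C^n$, and its bias relative to $\Lambda$ is at most $bC^ne^{-b/4}$. By Hoeffding's inequality, its relative sampling error is at most $(b/p)C^nT^{-1/3}$, except with probability $1/(2T)$. Both errors are at most $e^{-n}/(bn)$ when $c_0$ is small, $b$ is large and $T\ge(2b/p)^C$. So (3) remains true with the average loss in place of $\Lambda$, and the resolution is $O(\delta/(bn))$. ∎

*Natural batches.* Bounded $j$ is trivial. Let $n=\lfloor c_0j\rfloor$ and $\Lambda=U(1-\Phi(P))/P$, which is a polynomial in $(P,U)$. By (2),
$$p/\Lambda=J+O(n^{-2}),\qquad \Lambda\ge cp.$$

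Split the batch into $n$ groups of size $\lfloor b/n\rfloor$. A group contains a positive with a known probability $\beta\ge bp/(4n)$. The reward of its first positive divided by $\beta$, or zero if it has none, is an unbiased estimate of $P$. One example gives the unbiased estimate $\mathbf 1\{y=1\}+(1-r)\mathbf 1\{y=-1\}$ of $U$.

Use distinct groups for the factors of each monomial of $\Lambda$. The resulting loss has mean $\Lambda$ and is bounded by $(Cn/bp)^n\le(bp)^{-Cn}$. For finite $T$ and small $c_0$, this is at most $T^{1/10}$. Hoeffding's inequality bounds the relative sampling error by $CT^{1/10-1/3}/p\le n^{-2}$, except with probability $1/(2T)$. The resolution is $O(n^{-2})$. ∎

## Appendix C. Reduction to a Bounded Statistic

Given rates $u,u'$, let the features be two $\pm1$ predictions with these rates, conditionally independent given the label. The two models output the two coordinates, and rewards are indicators.

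Call the labels and the seed the *context*. Write $\mu_u$ for the law of the context and one model's rewards, and $\mu_{u,u'}$ for the joint law with both models. The $\mu_u$-mean of an integrable statistic is a polynomial in $u$. Its degree is at most $2b$ for balanced batches and at most $b$ for natural batches.

For finite $T$, write $\mu\preceq\mu'$ if
$$\mu(E)\le T^{1/10}\mu'(E)+T^{-3}\quad\text{for every event }E.$$
This holds if $d\mu/d\mu'\le T^{1/10}$ outside a set of $\mu$-probability $T^{-3}$.

**Lemma 7.** *Let $C\le T<\infty$, let $\ell$ have resolution $\epsilon$, and fix $u_0$. There is a statistic $\phi\in[-1,1]$ such that $g(u)=T\,\mathbb E_u\phi$ has the following properties. Suppose that $\Psi(u')>\Psi(u)+\epsilon$ and $\mu_u,\mu_{u'}\preceq\mu_{u_0}$. Then:*

1. *$g(u')\ge g(u)-T^{-1/10}$;*
2. *$g(u')\ge g(u)+1/2$ if in addition $\mu_{u_0,u_0}\preceq\mu_{u,u'}$.*

*Proof.* First, a sum $X$ of independent variables bounded by 2 satisfies
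$$\Pr(X\le\mathbb EX+s)\ge cs^2\qquad(0<s\le1).\tag{4}$$
If its variance $v$ is at most $s^2/2$, this is Chebyshev's inequality. Otherwise its fourth central moment satisfies $m_4\le3v^2+16v\le35v^2/s^2$. Hölder's inequality gives
$$v^{3/2}m_4^{-1/2}\le\mathbb E|X-\mathbb EX|\le2\sqrt{v\Pr(X\le\mathbb EX)},$$
and (4) follows.

Let $a$ be a conditional median of $\ell$ given the context, under $\mu_{u_0}$. Choose $\tau\ge0$ with
$$\mu_{u_0}(|\ell-a|>\tau)\le T^{-3/2}\le\mu_{u_0}(|\ell-a|\ge\tau).$$
Consider a pair $u,u'$ as in the statement; if there is none, there is nothing to prove. Except with probability $4T^{-0.4}$, both losses are within $\tau$ of $a$ on all $T$ batches. Thus $\tau>0$, since otherwise the totals would usually tie. Let $\phi$ be $(a-\ell)/\tau$ clipped to $[-1,1]$.

Let $D_i$ be the worse model's loss minus the better model's loss on batch $i$. Let $X_m$ be the sum, over $m$ batches, of the better model's $\phi$ minus the worse model's $\phi$. When nothing is clipped, $X_m=\sum_{i\le m}D_i/\tau$. Hence $\Pr(X_T\le0)\le5T^{-0.4}$. Since $\mathbb EX_T=g(u')-g(u)$, the first claim follows from (4) with $s=T^{-1/10}$.

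For the second claim, conditional independence, the median property and symmetry give $\mu_{u_0,u_0}(D_1\le-\tau)\ge T^{-3/2}/4$. Therefore $\mu_{u,u'}(D_1\le-\tau)\ge T^{-1.7}$.

Using extra randomness, mark the batches independently, with probability exactly $T^{-1.7}$ each, in such a way that marked batches have $D_i\le-\tau$. Put $\beta=\Pr(\sum_{i<T}D_i\le\tau)$. The comparison fails if exactly one batch is marked and the other differences sum to at most $\tau$. So
$$1/T\ge T\cdot T^{-1.7}(\beta-T^{-0.7}).$$
It follows that $\Pr(X_{T-1}\le1)\le\beta+4T^{-0.4}\le CT^{-0.3}$. Now (4) with $s=1/2$ gives $\mathbb EX_{T-1}\ge1/2$, and so $\mathbb EX_T\ge1/2$. ∎

We also use two standard facts.

**Growth.** A real polynomial of degree at most $n$ that is bounded by 1 on $[-1,1]$ is bounded by $\mathsf T_n(|x|)\le(|x|+\sqrt{x^2-1})^n$ at real $|x|\ge1$.

**Truncation.** Let $0<m\le1/2$. Suppose that a polynomial $g$ satisfies $|g(o+w\zeta)|\le T^2$ for all complex $|w|\le1/m$. By Cauchy's estimate, its Taylor polynomial at $o$ of any degree $n\ge3\log T/\log(1/m)$ is within $1/T$ of $g$ at $o+\zeta$.

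## Appendix D. The Lower Bound in Theorem 1

**Lemma 8.** *Let $q$ be a real polynomial of degree at most $n$, where $n\ge2$. Suppose that on $[-3,3]\times[-1,1]$ we have $q(s',t')>q(s,t)$ whenever $s'-|t'|\ge s-|t|+h$. Then $h\ge c/(n\log 2n)$.*

*Proof.* Put $B=n\log2n$, and assume $h\le1/(4B)$. The polynomial $\Delta(s)=q(s+h,0)-q(s,0)$ is positive on $[-3,3-h]$.

Let $s_0$ maximize $|\Delta(s)|e^{-4n|s|}$ over $\mathbb R$. For $|s|\ge1$, the growth bound gives $|\Delta(s)|\le(4|s|)^n\max_{[-1/2,1/2]}|\Delta|$. Since $4|s|e^{-4|s|}<e^{-2}$ there, we have $|s_0|<1$. With $\Delta_0=\Delta(s_0)>0$,
$$|\Delta(s)|\le\Delta_0e^{4n|s-s_0|}.$$

Let $V(t)=q(s_0+h,t)-q(s_0+h,0)$. For $|t|\le1$ and $m=\lceil|t|/h\rceil$, both terms of $V(t)$ lie between $q(s_0-mh,0)$ and $q(s_0+2h,0)$. Summing the $m+2$ increments between these values gives
$$|V(t)|\le\frac{C\Delta_0}h\,|t+i/B|\,e^{4n|t|}.$$
Applying the growth bound for $|t|>1$, we get for all real $t$
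$$|V(t)|\le\frac{C\Delta_0}h\,|t+i/B|\,(1+|t|)^{8n}.$$

In the upper half-plane, $\log|V(z)/(z+i/B)|$ is at most the Poisson integral of its boundary values. This follows by factoring into linear terms. At $z=x+iy$ with $|z|\le1/B$, the Poisson integral of $\log(1+|t|)$ is at most
$$|x|+Cy\log(2+1/y)\le C/n.$$
Using conjugation for the lower half-plane, we obtain $|V(z)|\le C\Delta_0/(hB)$ on $|z|\le1/B$. Cauchy's estimate then gives $|V''|\le CB\Delta_0/h$ on $[-2h,2h]$.

On the other hand, $q(s_0+h,\pm2h)<q(s_0,0)$ by hypothesis. So $V(\pm2h)<-\Delta_0$, while $V(0)=0$. Hence
$$2\Delta_0<|V(2h)+V(-2h)-2V(0)|\le ChB\Delta_0.\qquad∎$$

*Proof of the lower bound.* Let a loss have resolution $\epsilon>0$. Put $u_0=(1/2,1/2)$, $n=\lceil12L\rceil$ and $\rho=c_0\sqrt{L/b}$, with $c_0$ small. Consider the rates
$$u=u_0+\rho(s-t,s+t),\qquad |s|\le3,\quad |t|\le1.$$
At these rates, $\mathrm{Min}=1/2+\rho(s-|t|)$.

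If $T=\infty$, minus the expected loss satisfies the hypothesis of Lemma 8 with $h=2\epsilon/\rho$.

Let $T$ be finite. The log-likelihood ratio between any two of these laws, single or paired, is a sum of at most $4b$ independent terms of size $O(\rho)$ and mean $O(\rho^2)$. Since $b\rho^2\le c_0^2\log T$, Hoeffding's inequality gives all the relations $\preceq$ required by Lemma 7.

For complex $\zeta$, the Cauchy–Schwarz inequality under $\mu_{u_0}$ gives
$$|g(u_0+\zeta)|\le T\prod_{i=1,2}(1+4|\zeta_i|^2)^{b/2}\le Te^{2b|\zeta|^2}.$$
If $L=b$, then $g$ already has degree at most $n$. Otherwise, truncation with $m=1/2$ gives a polynomial of degree at most $n$ within $1/T$ of $g$ at all the rates considered. By the second part of Lemma 7, the polynomial satisfies the hypothesis of Lemma 8 with $h=2\epsilon/\rho$.

In every case $\epsilon\ge c\rho/(L\log2L)$, which is the claim. ∎

## Appendix E. The Lower Bounds in Theorems 2 and 3

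The level lines of $J$ meet at a point just outside the set of possible rates. The next lemma shows that a polynomial cannot follow them closely.

**Lemma 9.** *Let $0<\gamma\le1/100$ and $\iota\ge0$. Put $A=e^{5n\sqrt\gamma}$ and $h=1/(8\lceil4A^2\rceil)$. On the region $\gamma\le v\le1$, $0\le x\le v$, no real polynomial $q$ of degree at most $n$ satisfies both:*

1. *$q(x',v')\ge q(x,v)-\iota$ whenever $x'/v'\ge x/v+h$;*
2. *$q(x+1/16,1)-q(x,1)>3A\iota$ whenever $1/4\le x\le11/16$.*

*Proof.* By the growth bound, every univariate polynomial $V$ of degree at most $n$ satisfies
$$\max_{[0,1]}|V|\le A\max_{[4\gamma,1]}|V|.\tag{5}$$
Subtract a constant so that $q(0,0)=0$. Replacing $q(x,v)$ by $-q(v-x,v)$ preserves both hypotheses, so assume $q(1/2,1)\ge0$.

Let $\underline q(\sigma)$ and $\overline q(\sigma)$ be the minimum and maximum of $q(\sigma v,v)$ over $v\in[\gamma,1]$. Apply (5) to $q(\sigma v,v)-\underline q(\sigma)$ and evaluate at $v=0$. This gives $|\underline q(\sigma)|\le A(\overline q(\sigma)-\underline q(\sigma))$. Hence
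$$\underline q(\sigma+h)\ge\overline q(\sigma)-\iota\ge(1+1/A)\,\underline q(\sigma)-\iota.$$
The hypotheses also give
$$a:=\underline q(3/4)\ge q(9/16,1)-\iota>2A\iota.$$
By induction, each step of length $h$ beyond $3/4$ multiplies $\underline q$ by at least $1+1/(2A)$. After $\lceil4A^2\rceil$ steps,
$$\underline q(7/8)\ge(1+2A)a.$$

Now consider the line $x=5v/8+\gamma/4$. For $v\in[4\gamma,1]$ it has $x/v\in[5/8,11/16]$, so $-\iota\le q\le a+\iota\le2a$ there. At $v=\gamma$ it has $x/v=7/8$. By (5), $\underline q(7/8)\le2Aa$. This is a contradiction, since $a>0$. ∎

*Proof of the lower bounds.* Choose the following parameters. The constant $c_0$ is small, and the constant $c$ in the hypotheses of the theorems is chosen after it.

| Batches | $X$ | $n$ | $m$ |
|---|---|---|---|
| Balanced | $c_0L/b$ | $\lceil12L\rceil$ | $1/2$ |
| Natural | $1/2$ | $\lceil12j\rceil$ | $(bp)^{1/4}$ |

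Put $\gamma=\max\{p/X,n^{-2}\}\le1/100$. In the natural case, $bp\le cL^{-3}$ gives $bpn^2\le m\le1/2$, so $\gamma=n^{-2}$.

Parametrize the rates by the region of Lemma 9, through
$$P=Xx,\qquad U=pv/\gamma.$$
Then $J=\gamma X\,x/v$, and the false positive rate $z=1-N$ satisfies $z\le p/\gamma\le X$.

Suppose that a loss has resolution $\epsilon<h\gamma X/2$. Then a gap of $h$ in $x/v$ is a gap of more than $\epsilon$ in $F$. If $T=\infty$, minus the expected loss contradicts Lemma 9 with $\iota=0$.

For finite $T$, let $u_0$ be the point $x=v=1$. We check the conditions of Lemma 7 and then truncate.

*Every point of the region has $\mu_u\preceq\mu_{u_0}$.* For balanced batches, the likelihood ratio is at most $(1-X)^{-2b}\le T^{1/10}$. For natural batches it is at most $2^{S_++1}$, where $S_+$ is the number of positives. Since $bp\le1$, we have $\mathbb E2^{40(S_++1)}\le T$, and Markov's inequality applies.

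*Points with $v=1$ and $x\ge1/4$ have $\mu_{u_0,u_0}\preceq\mu_{u,u'}$.* The likelihood ratio is at most $4^S$, where $S$ counts the true positives of both models. Under $\mu_{u_0,u_0}$, the moment $\mathbb E4^{40S}$ is at most $e^{CbX}$ for balanced batches and $e^{Cbp}$ for natural ones. Both bounds are at most $T$, and Markov's inequality again applies.

*Truncation.* For complex $P,z$, sum the absolute values of the weights of all outcomes. This gives
$$|g|\le Te^{2b(|P|+|z|)}\quad\text{(balanced)},\qquad |g|\le Te^{2b(p|P|+|z|)}\quad\text{(natural)}.$$
These bounds are at most $T^2$ when a point $(P,z)$ of the region is multiplied by a complex number of modulus at most $1/m$. Either $g$ already has degree at most $n$, or $n\ge3\log T/\log(1/m)$. In both cases some polynomial $q$ of degree at most $n$ is within $1/T$ of $g$ on the region.

By Lemma 7, $q$ satisfies the first hypothesis of Lemma 9 with $\iota=2T^{-1/10}$. The differences in the second hypothesis are at least $1/4$. For natural batches $A=e^5$. For balanced batches,
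$$A\le e^{5+C\sqrt{pbL}}\le T^{1/20},$$
because $bp\le cL$. Thus $3A\iota<1/4$, which contradicts Lemma 9.

Every loss therefore has $\epsilon\ge h\gamma X/2\ge cX/(n^2A^2)$. This is at least $c(bL)^{-1}e^{-C\sqrt{pbL}}$ for balanced batches and at least $c/j^2$ for natural batches. ∎

## Appendix F. Proof of Proposition 4

For the Q-mean, use $(1-r_1^+)(1-r_2^+)+(1-r_1^-)(1-r_2^-)$. Its mean is $(1-P)^2+(1-N)^2$.

Each pair gives an unbiased estimate of $\hat p$. If $bp$ is an integer, a product over the $b$ pairs has mean $\hat p^{\,bp}(1-\hat p)^{b(1-p)}$, which is proportional to $e^{-b\,\mathrm{KLD}}$. Its negative has resolution zero.

Finally, suppose that a loss has finite resolution. Let $q(x)$ be minus its mean at $P=1-N=x$, so that $\hat p=x$. Since KLD diverges at both endpoints, $q$ is a nonconstant polynomial with $q(0)=q(1)=\min_{[0,1]}q$.

Let $i$ and $m$ be the orders of vanishing of $q-q(0)$ at 0 and at 1. For small $x$ there is $x'\asymp x^{i/m}$ with $q(1-x')=q(x)$. The KLD values of these two models differ by
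$$\big(p-(1-p)i/m\big)\log(1/x)+O(1).$$
This difference must stay bounded, so $p=i/(i+m)$ is rational. ∎
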